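# How many views and nodes identify a mixture of multilayer stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identifiability of the mimi-SBM, a mixture of multilayer Stochastic Block Models with $K$ clusters of nodes and $Q$ components of views. De Santiago, Szafranski and Ambroise obtained identifiability from $2K$ views under three separation assumptions. We remove one assumption, weaken another, and determine the exact number of views required: for $K\ge3$ and $Q\ge2$, it is
$$\min\{Q,\ 1+\lfloor\log_2K\rfloor+\lfloor\log_2(K/3)\rfloor\}.$$
We then remove all three assumptions. With polynomially many nodes and views, a parameter is identifiable if and only if no two clusters and no two components coincide. In this generality, $2K+\sqrt{6KQ}$ nodes identify the connection tensor and the component proportions, and this order is optimal.

## 1. Introduction

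Multiview data describe the same individuals through several sources. When each source is summarized by a graph, the mimi-SBM of De Santiago, Szafranski and Ambroise (2024) partitions the $N$ individuals into $K$ clusters and the $V$ graphs into $Q$ components. The fitted parameters can be interpreted only if the law of the data determines them.

The identifiability theorem of these authors requires $N\ge\max(2K,4Q)$ and $V\ge2K$. It also requires the absence of ties in three families of averaged connection probabilities. Both requirements are restrictive. Views are usually much scarcer than individuals. Ties arise naturally, for instance when all clusters have the same internal connection probability.

**Contribution.** We determine how many views are needed when the clusters and components are separated by their degrees, and which parameters are identifiable when they are not. The table uses the notation of Section 3.

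| | Assumptions | Nodes | Views |
|---|---|---|---|
| De Santiago et al. (2024) | $\mathcal A1,\mathcal A2,\mathcal A5$ | $\max(2K,4Q)$ | $2K$ |
| Theorem 1 | $\mathcal A1'$ (weaker than $\mathcal A1$), $\mathcal A2$ | $2K+2QV^*$ | $V^*\le\min(Q,2\log_2K)$ |
| Theorem 3, for $(\rho,\alpha)$ | distinct clusters and components | $2K+\sqrt{6KQ}$ | $3Q(K^2+K+Q^2)$ |
| Theorem 3, for $(\pi,\rho,\alpha)$ | distinct clusters and components | $2K+\sqrt{6KQ}+K^2/2$ | $3Q(K^2+K+Q^2)$ |

Theorem 2 shows that $V^*$ is exactly optimal, and Theorem 4 shows that the order $K+\sqrt{KQ}$ is optimal. Each of Theorems 1 and 3 optimizes one dimension of the data at some cost in the other. Proposition 5 recovers the earlier theorem at its original sizes.

**Organization of the paper.** Section 2 reviews related work. Section 3 recalls the model and states the results. The proofs are in the appendices.

## 2. Background

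### 2.1 Identifiability of block models

**Separated degrees.** Allman, Matias and Rhodes (2011) prove generic identifiability of the single-layer SBM. Celisse, Daudin and Pierre (2012) show that $2K$ nodes suffice when the expected degrees are distinct. Their Vandermonde argument is adapted to latent block models by Keribin et al. (2015), and to the mimi-SBM by De Santiago et al. (2024). The latter is the only identifiability theorem that we know for this model. Gunderson, Bravo-Hermsdorff and Orbanz (2024) recover a degree-separated SBM from the densities of stars and double stars. We use the same graphs, with edges labelled by components.

**Arbitrary parameters.** Lovász and Sós (2008) show that every single-layer SBM is determined by finitely many subgraph densities. Grzesik, Král' and Pikhurko (2024) bound the number of nodes by $4K^2-K$. They force groups of nodes into common clusters and then test the connection probabilities by interpolation. Our proof of Theorem 3 applies this plan to views instead of nodes. Sogan and Rebafka (2026) use rooted motifs to separate latent positions of equal degree. These single-layer results do not address how to match the clusters seen in different components, which is the main difficulty here.

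### 2.2 Algebraic tools

Standard monomials of a finite set are classical (Cox, Little and O'Shea, 2015). The related fact that logarithmically many coordinates suffice to distinguish sparse distributions is familiar from population recovery (Wigderson and Yehudayoff, 2016). Our matrix $\Phi$ in Appendix D is a submatrix of a Hadamard extension, as studied for mixtures of product distributions by Gordon and Schulman (2021).

Our counterexamples use the parity twist of Cai, Fürer and Immerman (1992). The term $K^2/2$ reflects the degree bound of Göbel (1995) for permutation invariants. We prove the forms of these tools that we need.

## 3. Mixture of Multilayer SBM

**Observations.** The data are binary variables $A_{pv}$, where $p=\{i,j\}$ is a pair of distinct nodes in $[N]=\{1,\dots,N\}$ and $v\in[V]$ is a view.

**Latent structures.** A parameter is a triple $\Theta=(\pi,\rho,\alpha)$. Here $\pi$ and $\rho$ are probability vectors on $[K]$ and $[Q]$ with positive entries, and $\alpha_{kls}=\alpha_{lks}\in[0,1]$. The clusters $Z_i\sim\pi$ and the components $W_v\sim\rho$ are all independent. Given these variables, the $A_{pv}$ are independent Bernoulli variables with means $\alpha_{Z_pW_v}$. We write $\alpha_{z_ps}$ for $\alpha_{z_iz_js}$.

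We call $\Theta$ *identifiable* if every parameter $\Theta'$ with the same $K$, $Q$ and law of $\mathbf A$ is obtained from $\Theta$ by relabelling clusters and components. No separation assumption is imposed on $\Theta'$. Smaller models are therefore among the competitors, since their clusters or components can be duplicated.

### 3.1 Identifiability from few views

Set
$$d_s(k)=\sum_l\alpha_{kls}\pi_l,\qquad t_s=\sum_k\pi_kd_s(k),\qquad r_k=\sum_s\rho_sd_s(k),\qquad \bar\alpha_{kl}=\sum_s\rho_s\alpha_{kls}.$$
In their numbering, the separation assumptions of De Santiago et al. are the following.

- $\mathcal A1$: the $r_k$ are distinct.
- $\mathcal A2$: the $t_s$ are distinct.
- $\mathcal A5$: the $\bar\alpha_{kl}$, $k\le l$, are distinct.

We drop $\mathcal A5$ and replace $\mathcal A1$ by one of its consequences.

- $\mathcal A1'$: the degree profiles $d(k)=(d_1(k),\dots,d_Q(k))$ are distinct.

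For $K,Q\ge2$, define
$$v(K)=\max\{2,\ 1+\lfloor\log_2K\rfloor+\lfloor\log_2(K/3)\rfloor\},\qquad V^*=\min\{Q,v(K)\}.$$

**Theorem 1.** *Let $K,Q\ge2$, $V\ge V^*$ and $N\ge2K+2QV^*$. Every parameter satisfying $\mathcal A1'$ and $\mathcal A2$ is identifiable.*

*Proof.* See Appendix B. ∎

For example, 7 views replace 40 when $K=20$, and 12 replace 200 when $K=100$.

**Theorem 2.** *Let $K,Q\ge2$ and $1\le V<V^*$. There are two parameters satisfying $\mathcal A1$ and $\mathcal A2$ that give the same law for every $N$ and are not relabellings of each other. If $K\ge6$ and $V<\min\{Q,\,1+2\lfloor\log_3(K/2)\rfloor\}$, both can also be chosen to satisfy $\mathcal A5$.*

*Proof.* See Appendix C. ∎

The order $\min(Q,\log K)$ is thus optimal even under all three original assumptions. If either assumption of Theorem 1 is omitted, the number of views required can be linear in $K$ (Appendix E.2).

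### 3.2 Identifiability without separation

We call $\Theta$ *reduced* if the slices $\alpha_{k\cdot\cdot}$ are distinct and the slices $\alpha_{\cdot\cdot s}$ are distinct. Let $G$ be the group of permutations $\tau$ of $[K]$ for which some permutation $\sigma$ of $[Q]$ satisfies
$$\alpha_{\tau(k)\tau(l)\sigma(s)}=\alpha_{kls},\qquad \rho_{\sigma(s)}=\rho_s\qquad\text{for all }k,l,s.$$

**Theorem 3.** *Let $K,Q\ge1$, $N_0=2K+\lfloor\sqrt{6KQ}\rfloor$ and $V\ge3Q(K^2+K+Q^2)$.*

1. *If $N\ge N_0$ and $\Theta$ is reduced, every $\Theta'$ with the same law can be relabelled so that $(\rho',\alpha')=(\rho,\alpha)$.*
2. *If $N\ge N_0+1$, $\Theta$ is reduced and $G$ is trivial, then $\Theta$ is identifiable.*
3. *If $N\ge N_0+K^2/2$, then $\Theta$ is identifiable if and only if it is reduced.*

*Proof.* See Appendix D. ∎

Assumptions $\mathcal A2$ and $\mathcal A5$ imply that $\Theta$ is reduced and that $G$ is trivial. Part 2 therefore covers every parameter of the earlier theorem, with a number of nodes that grows as $\sqrt Q$ instead of $Q$.

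**Theorem 4.** *Let $K\ge6$, $m=\lfloor K/2\rfloor$ and $N<\max\{m,\sqrt{mQ/2}\}$. There are two reduced parameters that give the same law for every $V$ and whose tensors $\alpha,\alpha'$ are not relabellings of each other.*

*Proof.* See Appendix E.1. ∎

The last statement follows from the usual Vandermonde method. We include it so that the original range of sizes is covered as well.

**Proposition 5.** *Assume $\mathcal A1$, $\mathcal A2$ and $V\ge2K-1$. Then $\Theta$ is identifiable if $N\ge\max(2K+2Q-2,\,4Q-2)$. If $\mathcal A5$ also holds, $N\ge\max(2K,\,4Q-2)$ suffices.*

*Proof.* See Appendix B.5. ∎

## Conclusion

Under degree separation, the number of views needed to identify the mimi-SBM is exactly $V^*$. Without separation, duplicated clusters and components are the only obstruction at polynomial sizes, and the connection tensor requires $\Theta(K+\sqrt{KQ})$ nodes.

We do not claim optimality for the number of nodes in Theorem 1, for the number of views in Theorem 3, or for the term $K^2/2$. The full trade-off between $N$ and $V$ remains open.

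## Appendix A. Preliminaries

### A.1 Observable moments

Let $R$ be a polynomial in variables $x_{pv}$ that is *multilinear*, meaning of degree at most one in each variable. Conditional independence gives
$$\mathbb E\,R(\mathbf A)=\mathbb E\,R\big((\alpha_{Z_pW_v})_{p,v}\big).\tag{1}$$
The right-hand side is therefore determined by the law of $\mathbf A$.

### A.2 Standard monomials

Order the exponents $e\in\mathbb N^n$ lexicographically by $\prec$. Write $y^e=\prod_iy_i^{e_i}$ and $|e|=\sum_ie_i$. For a nonempty finite set $X\subset\mathbb R^n$, let $\Delta(X)$ be the set of $e$ such that $y^e$, restricted to $X$, is not a linear combination of the $y^f$ with $f\prec e$.

**Proposition 6 (Standard monomials).**

1. *The $y^e$, $e\in\Delta(X)$, form a basis of the functions on $X$. The expansion of $y^f$ in this basis uses only exponents $e\preceq f$.*
2. *If $e\in\Delta(X)$ and $f\le e$ coordinatewise, then $f\in\Delta(X)$.*
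3. *Every $e\in\Delta(X)$ satisfies $|e|\le|X|-1$ and $2^{|\operatorname{supp}e|}\le|X|$.*

*Proof.* These monomials are independent on $X$ by definition. Induction along the well-order $\prec$ gives the stated expansions, and polynomials interpolate every function on $X$. This proves part 1.

A relation expressing $y^f$ through smaller monomials, multiplied by $y^{e-f}$, is such a relation for $y^e$. This proves part 2. It follows that $\prod_i(e_i+1)\le|\Delta(X)|=|X|$, which gives part 3. ∎

## Appendix B. Identifiability from few views

### B.1 Assumptions

Let $\Theta$, $N$ and $V$ be as in Theorem 1, and let $\Theta'$ give the same law. We use two numerical facts:
$$v(K)\ge1+\lfloor\log_2K\rfloor,\tag{2}$$
$$v(K)-1=\max\{a+b:\ a,b\in\mathbb N,\ 2^a+2^b\le K\}\qquad(K\ge3).\tag{3}$$
The first is immediate. For the second, the minimum of $2^a+2^b$ with $a+b$ fixed is attained when $|a-b|\le1$. For $a+b=0,1,2,\dots$, these minima are $2,3,4,6,8,12,\dots$, and exactly $v(K)$ of them are at most $K$.

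### B.2 Identifiability of $\rho$

The probability that $h$ given disjoint edges all appear in one view is $\sum_s\rho_st_s^h$. Since $N\ge4Q$, the measures $\sum_s\rho_s\delta_{t_s}$ and $\sum_s\rho'_s\delta_{t'_s}$ have equal moments up to order $2Q-1$. Together they have at most $2Q$ atoms, so they are equal. By $\mathcal A2$, we can relabel the components of $\Theta'$ so that $\rho'=\rho$ and $t'=t$.

This lets us prescribe the component of each view. A *pattern* is a simple graph $F$ on $[n]$ whose edges $p$ carry labels $s(p)\in[Q]$. Its density is
$$\mu_\Theta(F)=\sum_{z\in[K]^n}\prod_i\pi_{z_i}\prod_{p\in F}\alpha_{z_ps(p)}.$$

**Proposition 7 (Selection of components).** *If $F$ has at most $2K+2V^*$ nodes and at most $V^*$ distinct labels, then $\mu_\Theta(F)=\mu_{\Theta'}(F)$.*

*Proof.* Let $s_1,\dots,s_m$ be the labels. Place the edges labelled $s_v$ in view $v$. Add to that view $h_v\le Q-1$ disjoint edges, on nodes used nowhere else. The total number of nodes is at most
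$$2K+2V^*+2(Q-1)V^*\le N.$$
The probability that all these edges appear is
$$\sum_{w\in[Q]^m}\mu_\Theta(F_w)\prod_{v=1}^m\rho_{w_v}t_{w_v}^{h_v},$$
where $F_w$ is $F$ with each label $s_v$ replaced by $w_v$. The matrix $(\rho_st_s^h)_{0\le h<Q,\,s\in[Q]}$ is invertible and is the same for both parameters. Inverting its $m$-th tensor power proves the claim. ∎

### B.3 Identifiability of $\pi$

Let $X\subset\mathbb R^Q$ consist of the degree profiles of $\Theta$ and $\Theta'$, so that $|X|\le2K$. For $e\in\Delta(X)$, consider the star with $e_s$ edges labelled $s$, for each $s$. Its density is $\sum_k\pi_kd(k)^e$.

By Proposition 6, this star has at most $2K$ nodes and at most $\min(Q,1+\lfloor\log_2K\rfloor)$ labels. By (2), Proposition 7 applies. Hence $\sum_k\pi_k\delta_{d(k)}$ and $\sum_k\pi'_k\delta_{d'(k)}$ agree on a basis of the functions on $X$, and are equal. By $\mathcal A1'$, we can relabel the clusters of $\Theta'$ so that $\pi'=\pi$ and $d'=d$.

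### B.4 Identifiability of $\alpha$

Let $\Delta=\Delta(\{d(1),\dots,d(K)\})$. Define the dual basis $(\chi_e)_{e\in\Delta}$ of $\mathbb R^K$ by
$$\sum_k\chi_e(k)\,d(k)^f=\mathbb 1_{e=f}\qquad(f\in\Delta).$$

**Proposition 8 (Support of the dual basis).** *The vector $\chi_e$ has at least $2^{|\operatorname{supp}e|}$ nonzero entries.*

*Proof.* By Proposition 6(1), $\chi_e$ annihilates every monomial $y^f$ with $f\prec e$. It does not annihilate $y^e$. Hence $e\in\Delta(\{d(k):\chi_e(k)\ne0\})$, and Proposition 6(3) applies. ∎

Fix a component $s$. For $k,l\in[K]$ and $e,f\in\Delta$, put
$$E_{kl}=\pi_k\pi_l(\alpha_{kls}-\alpha'_{kls}),\qquad B(e,f)=\sum_{k,l}d(k)^eE_{kl}\,d(l)^f.$$
Then $E=\sum_{e,f}B(e,f)\chi_e\chi_f^T$. We must show that $E=0$.

Take an edge labelled $s$ and attach the stars with exponents $e$ and $f$ at its two ends. This double star has at most $2K$ nodes, and its densities under $\Theta$ and $\Theta'$ differ by $B(e,f)$. Proposition 7 gives
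$$B(e,f)=0\quad\text{whenever}\quad|\operatorname{supp}e\cup\operatorname{supp}f\cup\{s\}|\le V^*.\tag{4}$$

**Proposition 9 (Form of a discrepancy).** *If $E\ne0$, then $E$ has a nonzero diagonal entry, and $|e|\le V^*-1$ for every $e\in\Delta$.*

*Proof.* Choose $e,f$ with $B(e,f)\ne0$. Put $S=\operatorname{supp}e$, $T=\operatorname{supp}f\setminus S$, $a=|S|$ and $b=|T|$. By (4), $V^*<Q$, so $V^*=v(K)$, and $a+b\ge v(K)$. Both $a$ and $b$ are at most $\lfloor\log_2K\rfloor<v(K)$, so both are positive.

By Proposition 6(2), $\Delta$ contains the indicator vectors of all subsets of $S$ and of all subsets of $T$. Thus $K\ge2^a+2^b-1\ge3$. On the other hand, (3) gives $2^a+2^b>K$. Therefore
$$K=2^a+2^b-1,$$
and $\Delta$ consists exactly of these indicator vectors. Since $2^{a-1}+2^b\le K$, (3) also gives $a+b\le v(K)$. So $a+b=V^*$, and every element of $\Delta$ has degree at most $\max(a,b)\le V^*-1$.

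Now (4) applies to every pair in $\Delta^2$ except $(\mathbf 1_S,\mathbf 1_T)$ and $(\mathbf 1_T,\mathbf 1_S)$. By symmetry,
$$E=c\,\big(\chi_{\mathbf 1_S}\chi_{\mathbf 1_T}^T+\chi_{\mathbf 1_T}\chi_{\mathbf 1_S}^T\big),\qquad c\ne0.$$
By Proposition 8, the sizes of the supports of these two vectors add up to at least $2^a+2^b>K$. The supports share an index $k$, and $E_{kk}\ne0$. ∎

Suppose that $E\ne0$. We use cycles to contradict Proposition 9. Let
$$M=(\sqrt{\pi_k\pi_l}\,\alpha_{kls})_{k,l},\qquad M'=(\sqrt{\pi_k\pi_l}\,\alpha'_{kls})_{k,l},\qquad D_e=\operatorname{Diag}(d(k)^e).$$
For $e\in\Delta$ and $3\le j\le2K+2$, take a cycle of length $j$ labelled $s$, and attach the star with exponent $e$ at one of its nodes. This pattern has density $\operatorname{tr}(D_eM^j)$. Since $|e|\le V^*-1$, it has at most $V^*$ labels and at most $2K+V^*+1$ nodes. Proposition 7 yields
$$\operatorname{tr}(D_eM^j)-\operatorname{tr}(D_eM'^j)=0\qquad(3\le j\le2K+2).$$

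Both matrices are symmetric. For all $j\ge1$, the left-hand side therefore has the form $\sum_\lambda c_\lambda\lambda^j$, where $\lambda$ ranges over at most $2K$ distinct nonzero eigenvalues. It vanishes for $2K$ consecutive values of $j$, so every $c_\lambda$ is zero. Taking $j=1$ gives
$$\sum_kd(k)^e\,E_{kk}/\pi_k=0\qquad(e\in\Delta).$$
Hence the diagonal of $E$ vanishes, a contradiction. Thus $\alpha'=\alpha$, and Theorem 1 is proved. ∎

### B.5 Proof of Proposition 5

As in B.2, $4Q-2$ nodes identify $(\rho,t)$. A star with $h\le2K-1$ edges, each in its own view, appears with probability $\sum_k\pi_kr_k^h$. These moments identify $(\pi,r)$ in the same way.

Place a central edge in view 1, together with $h<Q$ further disjoint edges. Attach $i<K$ and $j<K$ pendant edges at the ends of the central edge, each in its own new view. This uses at most $2K+2Q-2$ nodes and $2K-1$ views. The probability that all these edges appear is
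$$\sum_{k,l,s}\pi_k\pi_l\rho_s\,r_k^i\,r_l^j\,t_s^h\,\alpha_{kls}.$$
Three Vandermonde inversions give $\alpha$.

Under $\mathcal A5$, first take $h=0$ to identify $\bar\alpha$ from $2K$ nodes. Then replace the $j$ pendant edges by $j$ copies of the central edge, each in its own view. This replaces $r_l^j$ by $\bar\alpha_{kl}^j$ and uses at most $K+2Q-1\le\max(2K,4Q-2)$ nodes. Invert in $i$ and $h$, and then in $j$ for each fixed $k$. ∎

## Appendix C. Lower bound on the number of views

### C.1 Construction

Take $q=2$ for the first assertion of Theorem 2 and $q=3$ for the second. Suppose first that $K\ge3$. By the hypotheses and (3), we can write $V=a+b$ with $a\ge1$, $b\ge0$ and $q^a+q^b\le K$. We also have $V+1\le Q$.

Let the set of clusters be the disjoint union of $X_1=\mathbb Z_q^a$, $X_2=\mathbb Z_q^b$ and $K-q^a-q^b$ further points. The group $\Gamma=\mathbb Z_q^a\times\mathbb Z_q^b$ acts on it as follows. The first factor translates $X_1$, the second translates $X_2$, and the other points are fixed. If $K=2$, then $V=1$; we take $a=1$, $b=0$ and omit $X_2$.

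Let $g_1,\dots,g_V$ be the standard generators of $\Gamma$. Define
$$\Gamma_0=\Big\{\gamma\in\Gamma:\sum_i\gamma_i=0\Big\},\qquad \Gamma_i=\{\gamma\in\Gamma:\gamma_i=0\}\quad(1\le i\le V).$$
Take $\pi$ and $\rho$ uniform, and number the components $0,\dots,Q-1$. Let $\mathcal L$ be the linear space of tuples $(\alpha_0,\dots,\alpha_{Q-1})$ of symmetric matrices such that:

- for $0\le i\le V$, $\alpha_i(\gamma k,\gamma l)=\alpha_i(k,l)$ for all $\gamma\in\Gamma_i$;
- for $i>V$, $\alpha_i$ is constant.

For $\alpha\in\mathcal L$, define
$$\alpha'_0(k,l)=\alpha_0(g_1k,g_1l),\qquad \alpha'_i=\alpha_i\quad(i\ge1).$$
Since $\Gamma$ is abelian, $\alpha\mapsto\alpha'$ is a linear bijection of $\mathcal L$.

**Proposition 10 (Equality of the laws).** *If $\alpha\in\mathcal L$ has entries in $[0,1]$, then $\alpha$ and $\alpha'$ give the same law on $V$ views, for every $N$.*

*Proof.* Condition on $\mathbf W$. Some component $i\in\{0,\dots,V\}$ is unused. If $i=0$, the conditional laws are clearly equal. Otherwise, replace every $Z_j$ by $g_iZ_j$, which preserves the law of $\mathbf Z$. This leaves every matrix other than $\alpha_0$ and $\alpha_i$ unchanged. It turns $\alpha_0$ into $\alpha'_0$, because $g_i-g_1\in\Gamma_0$. ∎

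### C.2 Choice of the parameters

We show that each of the following conditions fails only on a proper linear subspace of $\mathcal L$.

**(a) $\alpha_0'\ne\alpha_0$.** Take for $\alpha_0$ the symmetrized indicator of the pairs $(x,y)\in X_1\times X_2$ with $\sum x_i+\sum y_i=0$. If $K=2$, then $\Gamma_0$ is trivial, and we take $\alpha_0=\operatorname{Diag}(1,0)$.

**(b) $t_s\ne t_{s'}$, for given $s\ne s'$.** A constant can be added to $\alpha_s$ alone.

**(c) $r_k\ne r_l$, and $d_i(k)\ne d_i(l)$ for a suitable $i\in[V]$, for given $k\ne l$.** There are an $i\in[V]$ and a $\Gamma_i$-invariant set $U$ that contains $k$ but not $l$. If the $\Gamma$-orbits of $k$ and $l$ differ, take the orbit of $k$. Otherwise, choose a coordinate $i$ in which they differ, and take the points of their orbit that agree with $k$ in that coordinate. The tuple with $\alpha_i=\mathbf 1_U\mathbf 1_U^T$ and all other matrices zero satisfies both inequalities.

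**(d) For $q=3$: $\bar\alpha_p\ne\bar\alpha_{p'}$, for given distinct unordered pairs $p,p'$ of clusters, repetitions allowed.** It suffices to find $i\in[V]$ such that $p$ and $p'$ lie in different $\Gamma_i$-orbits, since we can then take for $\alpha_i$ the indicator of one orbit. Suppose instead that $p'=\gamma^{(i)}p$ with $\gamma^{(i)}\in\Gamma_i$ for every $i\in[V]$.

As $|\Gamma|$ is odd, an element that stabilizes $p$ fixes both its members. All the $\gamma^{(i)}$ therefore send a member $x$ of $p$ to the same point. Since $\gamma^{(i)}$ preserves coordinate $i$, this point agrees with $x$ in every coordinate. So $p'=p$, a contradiction.

Choose $\alpha\in\mathcal L$ close to the constant $1/2$, so that $\alpha$ and $\alpha'$ avoid these finitely many subspaces. Both parameters then satisfy the required assumptions.

We have $t'_s=t_s$, so a relabelling between the two parameters fixes every component, by (b). We also have $d'_i=d_i$ for $i\in[V]$, so it fixes every cluster, by (c). This contradicts (a), and Theorem 2 follows. ∎

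## Appendix D. Identifiability without separation

If $\Theta$ is not reduced, moving a little weight between two identical clusters or components changes the multiset of proportions without changing the law. This proves the necessity in Theorem 3(3). From now on, $\Theta$ is reduced, $N\ge N_0$, and $\Theta'$ gives the same law.

### D.1 A reference configuration

Apply Proposition 6 to the $Q$ distinct points $(\alpha_{kls})_{k\le l}$. We obtain a set $\Delta$ of $Q$ exponents for which
$$\Phi=\Big(\prod_{k\le l}\alpha_{kls}^{e_{kl}}\Big)_{e\in\Delta,\ s\in[Q]}$$
is invertible. Let $h_{kl}=h_{lk}=\max_{e\in\Delta}e_{kl}$. By Proposition 6(2), $\Delta$ contains all pure powers up to these exponents, so $\sum_{k\le l}h_{kl}\le Q-1$. Put
$$f_k=h_{kk}+\sum_lh_{kl},\qquad n_k=2+\lfloor\sqrt{3f_k}\rfloor.$$
Then $\sum_kf_k\le2Q$, and the Cauchy–Schwarz inequality gives $\sum_kn_k\le N_0$. Since $n_k-1\ge\sqrt{3f_k}$,
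$$n_kn_l\ge3h_{kl}\quad(k\ne l),\qquad\binom{n_k}2\ge3h_{kk}.\tag{5}$$

Fix any $n\le N$ and any $z^*\in[K]^n$ with at least $n_k$ nodes in each cluster $k$. Write $b_{ps}=\alpha_{z^*_ps}$. Every pair of clusters, including each diagonal pair, occurs in $z^*$. Hence the $Q$ arrays $(b_{ps})_p$ are distinct.

By (5), there are three disjoint sets $P_0,P_1,P_2$ of pairs of nodes, each containing $h_{kl}$ pairs of type $\{k,l\}$ under $z^*$, for all $k\le l$. Their indices are read modulo 3. Set $\kappa(p)=j$ if $p\in P_j$, and $\kappa(p)=0$ if $p$ lies in none of them.

For a view $v$, define a vector $\varphi_j(v)$ indexed by $\Delta$. Its coordinate $e$ is the product of the variables $x_{pv}$ over a fixed choice of $e_{kl}$ pairs of each type $\{k,l\}$ in $P_j$. For distinct views $v_1,\dots,v_Q$, put
$$\mathcal D_j(v_1,\dots,v_Q)=\det[\varphi_j(v_1),\dots,\varphi_j(v_Q)].$$
This polynomial is multilinear. Under the substitution in (1), it vanishes whenever two of its views have the same component. Moreover, if $x_{pv}=b_{ps}$ for all $p$, then $\varphi_j(v)$ is column $s$ of $\Phi$.

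### D.2 Counting copies

Let $\tilde\Theta$ be $\Theta$ or $\Theta'$. An *alignment* of $z\in[K]^n$ is a permutation $\sigma$ of $[Q]$ such that
$$\tilde\alpha_{z_p\sigma(s)}=b_{ps}\qquad\text{for all }p,s.$$
There is at most one, because the arrays $(b_{ps})_p$ are distinct. We call $z$ a *copy* if it has an alignment that also satisfies $\tilde\rho_{\sigma(s)}=\rho_s$ for all $s$.

**Proposition 11 (Probability of a copy).** *The probability that $(Z_1,\dots,Z_n)$ is a copy is the same under $\Theta$ and $\Theta'$.*

*Proof.* We construct a multilinear polynomial $R=R_1R_2R_3$. Its three factors use disjoint sets of views.

*The factor $R_1$ tests the multiset of values at each pair.* Choose $\xi\in\mathbb R$ so that $\prod_s(\xi-\tilde\alpha_{kls})$ distinguishes the different multisets $\{\tilde\alpha_{kls}:s\in[Q]\}$, over all $k\le l$ and both parameters. This excludes only finitely many $\xi$. Let $C$ be the set of these products, so that $|C|\le K(K+1)$. Put $c_p=\prod_s(\xi-b_{ps})$.

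For each $c\in C$ and $j\in\mathbb Z_3$, take a block $B_{c,j}$ of $Q$ new views. Define
$$R_1=\prod_{c,j}\mathcal D_{j+1}(B_{c,j})\,\mathcal D_{j+2}(B_{c,j})\ \prod_p\ \prod_{c\in C\setminus\{c_p\}}\Big(\prod_{v\in B_{c,\kappa(p)}}(\xi-x_{pv})-c\Big).$$
In $B_{c,j}$, the determinants use $P_{j+1}$ and $P_{j+2}$, and the other factors use each pair with $\kappa(p)=j$ at most once. So $R_1$ is multilinear.

*The factor $R_2$ tests each component.* For each $s$, take a chain of new views $u_{s,0},\dots,u_{s,3Q-3}$. For each $0\le j<3Q-3$, take a list $H_{s,j}$ of $Q-1$ new views, and include the factor
$$\mathcal D_{j+1}(u_{s,j},H_{s,j})\ \mathcal D_j(u_{s,j+1},H_{s,j}).\tag{6}$$
In view $u_{s,j}$, these factors use only $P_{j+1}$ and $P_{j-1}$. Each pair $p$ is therefore unused in the views $u_{s,j}$ with $j\equiv\kappa(p)$, and there are at least $Q-1$ of these.

For each value $y\in\{b_{ps'}:s'\in[Q]\}\setminus\{b_{ps}\}$, choose a different such view $u$ and include the factor $x_{pu}-y$. The product $R_2$ of all these factors is multilinear.

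*The factor $R_3$ tests the proportions.* For each $s$ and each value $y\ne\rho_s$ among the entries of $\rho$ and $\rho'$, take a new view $v$. Include the factor $(\Phi^{-1}\varphi_0(v))_s-y$.

The total number of views is at most
$$3QK(K+1)+Q\big[(3Q-2)+(3Q-3)(Q-1)+(2Q-1)\big]\le3Q(K^2+K+Q^2).$$

We now evaluate the right-hand side of (1) under $\tilde\Theta$, conditionally on $(Z_1,\dots,Z_n)=z$. Suppose that $R_1R_2\ne0$. Then:

- Each block $B_{c,j}$ contains every component once. The remaining factors of $R_1$ force $\prod_s(\xi-\tilde\alpha_{z_ps})=c_p$. So the multisets $\{\tilde\alpha_{z_ps}\}_s$ and $\{b_{ps}\}_s$ agree for every $p$.
- By (6), $u_{s,j}$ and $u_{s,j+1}$ both have the unique component missing from $H_{s,j}$. So chain $s$ has a single component $\sigma(s)$.
- The remaining factors of $R_2$ force $\tilde\alpha_{z_p\sigma(s)}=b_{ps}$ for all $p$. Since the arrays $(b_{ps})_p$ are distinct, $\sigma$ is injective, and hence is an alignment.

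Conversely, suppose that $z$ has an alignment $\sigma$. Consider any assignment of components in which each block contains every component once, chain $s$ has component $\sigma(s)$, and each $H_{s,j}$ contains the other $Q-1$ components. Each pair of determinants then has product $(\det\Phi)^2$. The other factors equal $c_p-c$ or $b_{ps}-y$. Thus $R_1R_2$ takes a nonzero value that does not depend on the assignment, on $z$, or on $\tilde\Theta$.

With $\varrho=\prod_s\tilde\rho_s$, these assignments have total probability
$$(Q!\,\varrho)^{3|C|}\ \varrho\ \big((Q-1)!\,\varrho\big)^{Q(3Q-3)}.$$

For such a $z$, we also have $(\Phi^{-1}\varphi_0(v))_s=\mathbb 1_{W_v=\sigma(s)}$. The conditional mean of $R_3$ is therefore
$$\prod_s\prod_{y\ne\rho_s}(\tilde\rho_{\sigma(s)}-y).$$
This vanishes unless $z$ is a copy. For a copy, it is a fixed nonzero number, and $\varrho=\prod_s\rho_s$.

It follows that $\mathbb E_{\tilde\Theta}R(\mathbf A)$ is the probability of a copy multiplied by a nonzero constant common to both parameters. The two expectations are equal, which proves the claim. ∎

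### D.3 Identifiability of $\rho$ and $\alpha$

Under $\Theta$, the configuration $z^*$ is a copy. By Proposition 11, there is also a copy under $\Theta'$.

Let $z$ be a copy under either parameter. Suppose that $z_i=z_j$ but $z_i^*\ne z_j^*$. Then $b_{\{i,u\}s}=b_{\{j,u\}s}$ for all $u\notin\{i,j\}$ and all $s$. Each cluster has at least two nodes in $z^*$, so these nodes $u$ represent every cluster. Hence $\alpha_{z_i^*\cdot\cdot}=\alpha_{z_j^*\cdot\cdot}$, which is impossible because $\Theta$ is reduced.

The partition of $[n]$ defined by $z$ therefore refines that of $z^*$. It has at most $K$ parts, so $z=\tau\circ z^*$ for a permutation $\tau$ of $[K]$. For a copy under $\Theta'$, this gives
$$\alpha'_{\tau(k)\tau(l)\sigma(s)}=\alpha_{kls},\qquad\rho'_{\sigma(s)}=\rho_s\qquad\text{for all }k,l,s.$$
Part 1 is proved.

### D.4 Identifiability of $\pi$

We may assume $K\ge2$. Relabel $\Theta'$ so that $(\rho',\alpha')=(\rho,\alpha)$. Under both parameters, the copies are now exactly the $\tau\circ z^*$ with $\tau\in G$.

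Write $\pi^\tau=(\pi_{\tau(k)})_k$ and $\omega(y)=\prod_ky_k^{n_k}$. Apply Proposition 11 to configurations with $n_k+e_k$ nodes in cluster $k$, for all $e$ with $|e|\le N-N_0$. By linearity, every polynomial $g$ of degree at most $N-N_0$ satisfies
$$\sum_{\tau\in G}\omega(\pi^\tau)\,g(\pi^\tau)=\sum_{\tau\in G}\omega(\pi'^\tau)\,g(\pi'^\tau).\tag{7}$$
If $G$ is trivial, the choices $g=1$ and $g=y_k$ give $\pi'=\pi$. This proves part 2.

Now let $N-N_0\ge K^2/2\ge K$. Taking $g=1$ and then the elementary symmetric polynomials in (7) shows that $\pi'$ is a rearrangement of $\pi$. Next take
$$g(y)=\prod_{k,l:\ \pi_l<\pi_k}(y_k-\pi_l),$$
which has degree at most $K(K-1)/2$. If $y$ is a rearrangement of $\pi$ and $g(y)\ne0$, then $y_k\ge\pi_k$ for every $k$, so $y=\pi$. Also $g(\pi)>0$.

The left-hand side of (7) is therefore positive. Hence $\pi'^\tau=\pi$ for some $\tau\in G$, and $\Theta'$ is a relabelling of $\Theta$. This proves part 3. ∎

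## Appendix E. Lower bounds without separation

### E.1 The number of nodes

Take $\pi$ uniform. The clusters are the $(i,\epsilon)$ with $i\in\mathbb Z_m$ and $\epsilon=\pm1$, together with one extra cluster if $K$ is odd. We call $i$ the *group* and $\epsilon$ the *sign*.

Start from the matrix equal to $0$ within each group and to $1/2$ elsewhere. Giving *link $i$* the value $y$ means replacing the entries between $(i,\epsilon)$ and $(i+1,\epsilon')$ by $1/2+\epsilon\epsilon'y$.

In both cases below, $\Theta'$ is obtained from $\Theta$ by negating the value of link 0 in every component. Reversing the signs in groups $1,\dots,i$ transfers this negation from link 0 to link $i$. Conditionally on the groups of the nodes, this reversal preserves the law of their signs.

**The case $Q\ge m$.** Put $q=\lfloor Q/m\rfloor$. For $j\in[q]$, let
$$y_j=(-1)^{q-j}\frac{j}{4q},\qquad w_j=\frac1{y_j\prod_{h\ne j}(y_j^2-y_h^2)}>0.$$
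Lagrange interpolation at the points $y_j^2$ gives $\sum_jw_jy_j^{2u+1}=0$ for $0\le u\le q-2$. Therefore
$$\sum_jw_j\,g(y_j)=\sum_jw_j\,g(-y_j)\qquad\text{whenever }\deg g\le2q-2.\tag{8}$$

For each $(i,j)\in\mathbb Z_m\times[q]$, take a component in which only link $i$ is modified, with value $y_j$. Give it a weight proportional to $w_j$. Complete the list to $Q$ components with distinct constant matrices in $(0,1/4)$, with positive weights.

Since $2q-1\ge\max\{1,Q/(2m)\}$, the hypothesis gives $N<m\sqrt{2q-1}$. Condition on the groups of the nodes, and let $N_i$ be the number of nodes in group $i$. Some $i$ satisfies $N_i+N_{i+1}\le2N/m$. Then
$$N_iN_{i+1}\le(N/m)^2<2q-1.$$

Transfer the negation to this link. Given $\mathbf Z$, the probability of any graph under a component that modifies link $i$ is a polynomial in the value of that link, of degree at most $N_iN_{i+1}\le2q-2$. By (8), the negation does not change the conditional law of a view. The views are independent given $\mathbf Z$, so the laws agree for every $V$.

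**The case $Q<m$.** Take one component in which all $m$ links have value $1/4$, and $Q-1$ distinct constant components as above. Here $N<m$, so some group contains no node. Transferring the negation to a link at that group shows that the laws agree for every $V$.

In both cases the components are distinct. The clusters are also distinct: the zero entries determine the group, and a link determines the sign. So both parameters are reduced.

Finally, join two clusters if their entry equals $3/4$ in some component. The edges form two cycles of length $m$ for $\alpha$, and one cycle of length $2m$ for $\alpha'$. The tensors are therefore not relabellings of each other. Theorem 4 is proved. ∎

### E.2 The assumptions of Theorem 1

**Without $\mathcal A1'$.** Take the construction above with $Q=m$, and add distinct small positive constants to the $m$ component matrices. Both parameters are reduced and satisfy $\mathcal A2$. The largest entries of the components still form two cycles for $\alpha$ and one for $\alpha'$.

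If $V<m$, then given $\mathbf W$ some link is unused, and the negation can be transferred to it. At least $\lfloor K/2\rfloor$ views are thus needed, whatever $N$ is.

**Without $\mathcal A2$.** Let $Q=K\ge2$, let $\pi$ be uniform, and set $\alpha_{kls}=\mathbb 1_{k=l=s}$. If $\rho$ has distinct entries, then $r_k=\rho_k/K$, so $\mathcal A1$ holds.

The probability of any event is a symmetric polynomial in $\rho$ of degree at most $V$. If $V<K$, it depends only on the first $K-1$ elementary symmetric polynomials. A small change in the constant term of $\prod_s(x-\rho_s)$ then gives a different multiset of proportions with the same law. At least $K$ views are thus needed, whatever $N$ is.
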